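\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tw}{\hat{w}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dE}{\dot{\mathrm{E}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{The Information in the $N$-point Correlation Estimators in
Short and Long Range Correlated Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the $N$-point estimators of Szapudi and Szalay, up to a fixed
order, can use the whole Fisher information of a large catalog. The question
is answered for halo models, in which clusters of bounded radius are placed
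with an intensity whose square root is a smooth Lipschitz function of a
stationary Gaussian field. Suppose that the multiplicity $m$ of the clusters
has a tail no heavier than $e^{-t\sqrt m}$ for some $t>0$. Then, at a given
parameter value, finitely many estimators chosen independently of the size of
the survey recover the information per unit volume up to any prescribed error.
The clustering may have any strength. This is proved for bounded, uniformly
continuous spectra. If the linear bias is not zero, it is also proved for
regular power law correlations $r^{-\gamma}$ with any $0<\gamma<d$. The tail
exponent $1/2$ is sharp. For Poisson distributed halos with Press--Schechter
multiplicities it corresponds to the spectral index $-3/2$. Below this index a
dilute catalog has information on the clustering amplitude that no order can
reach.
\end{abstract}

\section{Introduction}

How much can be learned about a point process from its correlation functions
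is a basic question of spatial statistics. In cosmology it is also a practical
one, since a galaxy catalog is usually reduced to a list of such measurements
before any model is fitted. The standard measurements are the estimator of
Landy and Szalay \cite{ls93} and its $N$-point form \cite{ss98}, symbolically
$\tw_N=(D-R)^N/R^N$, where $D$ is the data and $R$ a random catalog. Szapudi and
Szalay \cite{ss99} calculated the variance of $\tw_N$ for Poisson and binomial
processes, and found that the edge terms studied by Ripley \cite{ripley88}
cancel. They left the correlated case open, and conjectured that the estimators
stay close to optimal for many correlated processes.

When a physical model for the correlations is available, the competitor of
$\tw_N$ is the exact likelihood of the whole catalog, now known as field level
inference. We therefore put the question of optimality to the class of
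estimators. Can finitely many of them, used together, do as well as the
likelihood, however large the survey?

For a fixed finite number of variables this is a moment problem. The
information in the moments is the squared norm of the projection of the score
on the polynomials \cite{j84,c11}, and nothing is lost if the polynomials are
dense. Carron \cite{c11}, Carron and Neyrinck \cite{cn12}, and Carron and
Szapudi \cite{cs15} showed that information is lost for lognormal fields. The
last of these papers leaves more realistic models as an open problem. Density
of polynomials does not by itself settle the question for surveys, because the
order needed might grow with the number of galaxies.

The comparison for large volumes has been made in perturbation theory and by
simulation. In the perturbative regime the likelihood is related order by order
to the correlation functions \cite{csz23,s25}; see also \cite{ps26}.
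Simulations show sizable gains of the likelihood over the two- and three-point
functions \cite{n24}, and the order needed to close the gap depends on the
nonlinearity and on the noise level \cite{nst26}. That the full hierarchy does
close it is often taken as a reasonable assumption, e.g.\ in \cite{cgl26}. The
nearest rigorous statement known to us concerns Markov time series, where a
growing family of moment conditions approaches the efficiency of maximum
likelihood \cite{gl97}. There the likelihood is a product of local factors. The
likelihood of a clustered spatial catalog is an integral over a hidden field,
and has no such form.

The main goal of this article is to answer the question for halo models,
without an expansion in the strength of clustering. We prove that the
estimators recover all the information per unit volume under a tail condition
on the halo multiplicities. Theorem 1 does this for bounded, uniformly
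continuous spectra. Theorem 2 does it for regular non-integrable power law
correlations and non-zero linear bias, which includes the classical slope
$r^{-1.8}$ in three dimensions. That case is the harder one. Adjacent regions
stay correlated however large they are, and a single estimator can have a
variance far above the inverse volume. The proof shows that the score is
asymptotically insensitive to the long modes of the hidden field, and that the
remaining sensitivity can be cancelled by finitely many polynomials in the
counts. Theorem 3 shows that the exponent in the tail condition cannot be
lowered.

Several ingredients are borrowed. The passage from blocks to the survey is a
version of the superadditivity of Fisher information \cite{carlen91}, combined
with an inequality of Bradley \cite{b92}. The tail condition is Hardy's
\cite{h17}, and the counterexample follows the idea of Stieltjes' measures with
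vanishing moments. Lemma 4 rests on the reduction principle for long range
dependent fields \cite{dm79}. The response to long modes is known in cosmology
as the super-sample effect \cite{th13}.

The next section contains the model, the three theorems and their proofs.
Section 3 discusses their meaning for estimation and for edge corrections, and
their limitations. Section 4 is a summary.

\section{Information in the Edge Corrected Estimators in Correlated Point
Processes}

Let $D$ be a stationary point process in $\RR^d$, observed in $W=LW_0$, with
$L\to\infty$. The set $W_0$ is bounded, has positive volume, and has a boundary
of measure zero. We write $Q=[0,1]^d$, $\F_V$ for the $\sigma$-field of the
points in $V$, $T\circ\tau_t$ for the statistic $T$ moved by $t$, and $\|T\|$
for its $L^2$ norm. A {\em polynomial in $V$} is a linear combination of
constants and of sums $\sum\Phi(x_1,\ldots,x_k)$ over distinct points of
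$D\cap V$, with $\Phi$ bounded. Products of polynomials are polynomials.

For a symmetric function $\Phi$ on $W^N$, the estimator of \cite{ss99} with an
infinite random catalog is
\begin{equation}
 \tw_N[\Phi]=\frac1{\int\Phi}\sum_{i=0}^N\binom Ni(-1)^{N-i}\lambda^{-i}
 \sum_{x_1,\ldots,x_i\in D\cap W}^{\neq}\int_{W^{N-i}}
 \Phi(x_1,\ldots,x_i,y)\,dy .
 \label{eq:est}
\end{equation}
Here $\lambda>0$ is the density of the fiducial model, and $N=1$ is allowed. A
{\em template} is a bounded symmetric $\Phi\ge0$ on some $(\ell Q)^N$, with
positive integral. In the survey it is used in the form
\[
 \Phi_W(x_1,\ldots,x_N)=\int_{W^-}\Phi(x_1-t,\ldots,x_N-t)\,dt,
 \qquad W^-=\{t:t+\ell Q\subset W\}.
\]
Away from the edge of $W$ this is a translation invariant function of finite
range. The sum in Eq.~(\ref{eq:est}) is triangular in the order, and each
bounded symmetric kernel is a difference of two templates. Hence, for any
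polynomial $T$ in $\ell Q$, the statistic $\int_{W^-}T\circ\tau_t\,dt$ is an
affine combination of estimators $\tw_N[\Phi_W]$, with a finite list of
templates that depends on $T$ only.

The processes considered are the following. A halo shape $h$ is a
configuration of $1\le|h|<\infty$ points in the ball of radius $r_0$, and $\mu$
is a $\sigma$-finite measure on shapes. Given a random function
$g_\theta(x,h)$, the halos $(x,h)$ form a Poisson process $H$ of intensity
$g_\theta^2\,dx\,\mu(dh)$, and $D$ is the superposition of the configurations
$x+h$. The parameter is $\theta\in\RR^p$. All the $g_\theta$ are defined on one
probability space. They are stationary in $x$ jointly with a centered Gaussian
field $X$, which may be vector valued, with covariance $C$ and spectral density
$P$. At the fiducial value $\theta_0$ we assume the following.
\begin{itemize}
\item[(A1)] $g_{\theta_0}(x,h)=\psi(X(x),h)$, where
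 $y\mapsto\psi(y,\cdot)\in L^2(\mu)$ is continuously differentiable with
 bounded derivative.
\item[(A2)] For some $t_0>0$ and $A<\infty$,
 $\int e^{t_0\sqrt{|h|}}\,\psi(y,h)^2\mu(dh)\le A(1+|y|^2)$ for all $y$.
\item[(A3)] $\theta\mapsto g_\theta(0,\cdot)$ is differentiable at $\theta_0$
 in $L^2(\mathbb P\otimes\mu)$, with derivative $\dot g$.
\end{itemize}
Halos with one point give Cox processes, and $X=0$ gives Poisson cluster
processes. The parameter may enter $\psi$. It may also enter the amplitude and
slope of the spectrum, by filtering one white noise with $\sqrt{P_\theta}$.
From now on everything is evaluated at $\theta_0$.

Let $V^+$ be the $r_0$-neighborhood of $V$. Differentiation of the Poisson
likelihood gives the score of the halos centered in $W^+$, and conditioning
gives the score of the catalog:
\[
 Z=\int_{x\in W^+,\ g\neq0}\frac{2\dot g}{g}\,\bigl(dH-g^2dx\,d\mu\bigr),
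 \qquad S_W=\E(Z\mid\F_W).
\]
The Fisher matrix $I_W=\Cov(S_W)$ is $O(|W^+|)$ by (A3), and
$\E(S_W\mid\F_V)=S_V$ for $V\subset W$. The {\em response} of
$T\in L^2(\F_W)$ is $\dE T=\Cov(T,S_W)$. It does not depend on $W$, is
invariant under shifts, and equals $\partial_\theta\E_\theta T$ whenever
$\E_\theta T^2$ is bounded near $\theta_0$. For bounded or polynomial $T$ the
Mecke formula \cite{lp17} gives
\begin{equation}
 \dE T=\E\int 2g\dot g\;\Delta_{x,h}T\;dx\,\mu(dh),
 \label{eq:mecke}
\end{equation}
where $\Delta_{x,h}T$ is the change of $T$ when the halo $(x,h)$ is added.

For a list of estimators $\tw$ with covariance matrix $\Sigma$, the information
quoted in forecasts is $J_W=(\dE\tw)^{\sf T}\Sigma^{-1}\dE\tw$, with a
generalized inverse if necessary. It is the covariance of the projection of
$S_W$ on the span of the centered list. Thus $J_W\le I_W$, and for scalar
$\theta$
\begin{equation}
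 J_W=\sup_T\,\bigl(2\,\dE T-\Var\,T\bigr),
 \label{eq:var}
\end{equation}
with $T$ running over that span. We call the estimators {\em complete} if two
things hold. First, $I_W/|W|$ converges to a matrix $I$ which does not depend
on $W_0$. Second, for every $\varepsilon>0$ there is a finite list of templates,
independent of $L$ and $W_0$, such that
\[
 \limsup_{L\to\infty}\ \frac{{\rm tr}\,(I_W-J_W)}{|W|}\le\varepsilon .
\]
The trace is the mean square distance between the exact score and its best
affine approximation by the estimators. It suffices to prove completeness for
scalar $\theta$: apply the scalar result to each direction, and join the lists
of the $p$ coordinates. So $\theta$ is scalar in the proofs.

\begin{theorem}
Assume (A1)--(A3), and let $P$ be bounded and uniformly continuous. Then the
$N$-point estimators are complete.
\end{theorem}

\pf We need three lemmas. The first two do not use the assumption on $P$, and
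will serve again for Theorem 2.

\begin{lemma}
For every cube $V$ the polynomials in $V$ are dense in $L^2(\F_V)$.
\end{lemma}

\pf Let $n$ be the number of points in $V$. Then $\sqrt n\le\sum\sqrt{|h|}$,
the sum being over the halos centered in $V^+$. For $t\le t_0$ we have
$e^{t\sqrt m}-1\le(t/t_0)e^{t_0\sqrt m}$. So by (A2)
\[
 \E e^{t\sqrt n}\le\E\exp\Bigl(\frac{At}{t_0}\int_{V^+}(1+|X|^2)\,dx\Bigr),
\]
which is finite for small $t$ by Jensen's inequality. Suppose that
$T\in L^2(\F_V)$ is orthogonal to all polynomials, and let $n_1,\ldots,n_j$ be
the counts in a partition of $V$. The function
$\E[T\prod_i\cos(v_i\sqrt{n_i})]$ of $v\in\RR^j$ is analytic, and all its
derivatives at $0$ vanish. It is therefore zero. It is also the Fourier
transform of the law of $(\pm\sqrt{n_i})_i$, with independent signs, weighted by
$T$. Hence $\E(T\mid n_1,\ldots,n_j)=0$. Refining the partition gives $T=0$.
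\eop

Write $S_\ell=S_{\ell Q}$ for the score of a block.

\begin{lemma}
The estimators are complete if the following hold as $\ell\to\infty$.
\begin{itemize}
\item[(B1)] For each bounded set $B$ at positive distance from $Q$,
 $\Cov(S_\ell,T')=o(\ell^{d/2})\|T'\|$, uniformly in $T'\in L^2(\F_{\ell B})$.
\item[(B2)] For each $\delta>0$ there are polynomials $T_\ell$ in $\ell Q$
 such that $\|T_\ell-S_\ell\|=o(\ell^{d/2})$ and
 \[
  \Var\sum_{z\in\mathcal Z}T_\ell\circ\tau_z\le
  \#\mathcal Z\,\bigl(I_{\ell Q}+o(\ell^d)\bigr),
 \]
 uniformly in the finite set $\mathcal Z\subset(1+\delta)\ell\,\mathbb Z^d$.
\end{itemize}
\end{lemma}

\pf Let $i_\ell=I_{\ell Q}/\ell^d$ and $I=\limsup i_\ell<\infty$. Put
\[
 F=\frac1{(1+\delta)^d\ell^d}\int_{W^-}T_\ell\circ\tau_t\,dt .
\]
This is the average, over all translates of the lattice in (B2), of the sum of
$T_\ell\circ\tau_z$ over the lattice points in $W^-$. The variance is convex,
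and $\dE T_\ell=I_{\ell Q}+o(\ell^d)$. So there are $\varepsilon_\ell\to0$,
independent of $W$, with
\[
 2\,\dE F-\Var\,F\ge(1+\delta)^{-d}\,|W^-|\,(i_\ell-\varepsilon_\ell).
\]
Take $\delta$ small, and then fix a large $\ell$ with $i_\ell$ close to $I$.
Since $|W^-|/|W|\to1$, Eq.~(\ref{eq:var}) shows that the templates of $T_\ell$
give
\begin{equation}
 \liminf_{L\to\infty}J_W/|W|\ge I-\varepsilon .
 \label{eq:lower}
\end{equation}
In particular $\liminf I_W/|W|\ge I$, and the case $W_0=Q$ shows that
$i_\ell\to I$.

For the opposite bound, enclose $W_0$ in a cube $Q_0$. Choose disjoint closed
cubes $Q_1,\ldots,Q_j$ in $Q_0\setminus\overline{W_0}$ of total volume at least
$|Q_0|-|W_0|-\varepsilon$, and put $F=S_W+\sum_{i\ge1}S_{LQ_i}$. By (B1) the
covariances between different terms are $o(L^d)$. Thus
\[
 I_{LQ_0}\ge2\,\dE F-\Var\,F=I_W+\sum_{i\ge1}I_{LQ_i}-o(L^d).
\]
It follows that $\limsup I_W/L^d\le I(|W_0|+\varepsilon)$. Together with
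Eq.~(\ref{eq:lower}) this proves the lemma.
\eop

The third lemma says that shot noise turns continuity of the spectrum into a
strong form of mixing. This holds even if $X$ itself can be extrapolated
exactly from a bounded region.

\begin{lemma}
If $P$ is bounded and uniformly continuous, there are $\rho(r)\to0$ such that
$|\Cov(T,T')|\le\rho(r)\|T\|\,\|T'\|$ for all bounded sets $V,V'$ at distance at
least $r$, and all $T\in L^2(\F_V)$, $T'\in L^2(\F_{V'})$.
\end{lemma}

\pf We may take $T,T'$ bounded. Let $u(X)=\E(T\mid X)$, and define $u'$
likewise. The mean of a bounded functional of a finite Poisson process is
differentiable in the intensity, with derivative $\E\Delta_{x,h}T$
\cite[Ch.~19]{lp17}. So, as a function of $X\in L^2(V^+)$, $u$ has the gradient
\[
 \nabla u(x)=2\int\psi\,\partial_y\psi\;\E(\Delta_{x,h}T\mid X)\,\mu(dh).
\]
Given $X$, a sum $\sum_H\omega(x,h)$ has variance $\int\omega^2g^2$, and its
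covariance with $T$ is $\int\omega g^2\E(\Delta T\mid X)$. By the
Cauchy--Schwarz inequality, $\int g^2\E(\Delta T\mid X)^2\le\Var(T\mid X)$.
With (A1) this gives
\begin{equation}
 \|\nabla u\|_{L^2(dx)}^2\le A_1\Var(T\mid X),
 \qquad A_1=4\sup_y\|\partial_y\psi\|^2 .
 \label{eq:grad}
\end{equation}
Let the distance of $V$ and $V'$ exceed $r+2r_0$. Then $T,T'$ are independent
given $X$. The Gaussian covariance identity \cite{hps98} yields
\[
 \Cov(T,T')=\int_0^1\E\bigl\langle\nabla u(X),\,
 C*\nabla u'(vX+\sqrt{1-v^2}\,X')\bigr\rangle\,dv ,
\]
where $X'$ is an independent copy of $X$. Take a smooth $\chi$ supported in the
unit ball, with $\chi(0)=1$, and put $C_r(x)=C(x)\chi(x/r)$. The supports of the
two gradients are more than $r$ apart, so $C$ may be replaced by $C-C_r$. The
spectrum of $C_r$ is $P$ convolved with an approximate identity, and tends
uniformly to $P$. Hence the norm of convolution with $C-C_r$ on $L^2$ tends to
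zero. Eq.~(\ref{eq:grad}) completes the proof.
\eop

We return to the theorem. Lemma 3 gives (B1). For (B2), use Lemma 1 to choose a
centered polynomial with $\|T_\ell-S_\ell\|\le1$, and let
$\rho=\rho(\delta\ell)<1$. Split $\mathcal Z$ into two parts, and call the
corresponding sums $F_1,F_2$. By Lemma 3,
\[
 \|F_1+F_2\|^2\le(1+\rho)\bigl(\|F_1\|^2+\|F_2\|^2\bigr)
 \le\frac{1+\rho}{1-\rho}\,\|F_1-F_2\|^2 .
\]
The average of $\|F_1-F_2\|^2$ over all splittings is
$\#\mathcal Z\,\|T_\ell\|^2$; this is Bradley's argument \cite{b92}. Since
$\rho\to0$, (B2) follows, and Lemma 2 proves the theorem.
\eop

We now turn to correlations which are not integrable. Let $X$ be scalar, and
let $\Psi(y)=\int|h|\,\psi(y,h)^2\mu(dh)$ be the density of points at field
value $y$. The linear bias, up to normalization, is
$b=\E[X(0)\Psi(X(0))]/C(0)$. We say that $X$ has a {\em regular power law} of
index $\gamma\in(0,d)$ if
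\begin{itemize}
\item[(L1)] $|q|^{d-\gamma}P(q)$ is bounded, has a limit $P_0>0$ at $q=0$, and
 is at least a positive multiple of $(1+|q|)^{-\zeta}$ for some integer
 $\zeta\ge d$;
\item[(L2)] outside some ball $C$ is smooth, and
 $|\nabla^jC(x)|\le A_j|x|^{-\gamma-j}$ for all $j\ge0$.
\end{itemize}
An example is $P(q)=|q|^{\gamma-d}(1+|q|^2)^{-v}$ with $2v>\gamma$. For a
polynomial $T$, let $b(T)$ be the derivative of $\E T$ when a constant is added
to $X$. The count in a unit cube has $b(T)=b$.

\begin{theorem}
Assume (A1)--(A3). Let $X$ have a regular power law of any index
$0<\gamma<d$, and let $b\ne0$. Then the $N$-point estimators are complete.
Moreover, for scalar $\theta$ the limit $I$ is zero if and only if there is a
constant $c$ with $\dE T=c\,b(T)$ for all polynomials $T$.
\end{theorem}

Thus a parameter has information proportional to the volume unless it imitates
a uniform background. In particular $I>0$ for every parameter which, to first
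order, changes some correlation function and leaves the mean density fixed.

\medskip
\pf We rescale the block to the unit cube. The field
$\Xi(x)=\ell^{\gamma/2}X(\ell x)$ has covariance $C_\ell(x)=\ell^\gamma C(\ell x)$
and spectrum $P_\ell(q)=\ell^{\gamma-d}P(q/\ell)$. By (L1), with constants
independent of $\ell\ge1$,
\begin{equation}
 (1+|q|)^{-2\zeta}\lesssim P_\ell(q)\lesssim|q|^{\gamma-d},
 \qquad P_\ell(q)\to P_\infty(q)=P_0|q|^{\gamma-d}.
 \label{eq:spec}
\end{equation}
Let $\HH_\ell$ be the Hilbert space of distributions $\phi$ with norm
$\|\phi\|_\ell^2=\int|\hat\phi|^2P_\ell=\Var\,\Xi(\phi)$, and define
$\HH_\infty$ in the same way from $P_\infty$. Each centered
$T\in L^2(\F_{\ell B})$ has a Wiener chaos expansion \cite{janson}
\[
 \E(T\mid X)=\sum_{k\ge1}\WW_k(a_k),\qquad
 \sum_kk!\,\|a_k\|_\ell^2\le\|T\|^2 .
\]
The {\em kernel} $a_k\in\HH_\ell^{\otimes k}$ is a symmetric distribution on
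$(\RR^d)^k$. In each variable it is supported within $r_0/\ell$ of $B$. By
Eq.~(\ref{eq:spec}), its Sobolev norm satisfies
\begin{equation}
 \|a_k\|_{H^{-k\zeta}}\lesssim\|a_k\|_\ell ,
 \label{eq:sob}
\end{equation}
uniformly in $\ell$. We shall also use the weaker norm
$\|a_k\|_*=\|a_k\|_{H^{-k\zeta-1}}$.

Three more lemmas are needed. The first shows that the long modes can be
measured from the counts, and respond little to the parameter.

\begin{lemma}
Let $\phi$ be smooth with compact support in the interior of $Q$, and let
$Y=\WW_k(\phi^{\otimes k})$. There are centered polynomials $\hat Y$ in $\ell Q$
with $\|\hat Y-Y\|\to0$ and $\dE\hat Y=O(\ell^{\gamma/2})$.
\end{lemma}

\pf Define
\[
 \hat\Xi=b^{-1}\ell^{\gamma/2-d}\Bigl(\sum_{x\in D}\phi(x/\ell)
 -\lambda\ell^d\int\phi\Bigr).
\]
We show that $\hat\Xi-\Xi(\phi)\to0$ in $L^j$ for every finite $j$. Let
$V=(\ell Q)^+$, and consider any weight with
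$|\omega(x,h)|\le\eta|h|\,1_V(x)$. Given $X$, the cumulant of order $j$ of
$\sum_H\omega$ is $O(\eta^j\int_V(1+X^2))$ by (A2). Hence
$\sum_H\omega-\E(\sum_H\omega\mid X)$ is $O(\eta\ell^{d/2})$ in every $L^j$. The
conditional mean $U=\int\omega\psi^2$ has gradient
$|\nabla U(x)|\lesssim\eta(1+|X(x)|)1_V(x)$, by (A1) and (A2). For $j\ge2$,
Pisier's inequality \cite{pisier} states that
$\|U-\E U\|_j\le c_j\|\langle\nabla U,C*\nabla U\rangle^{1/2}\|_j$. Since
$\int_V\int_V|C(x-y)|\,dx\,dy\lesssim\ell^{2d-\gamma}$, we conclude that the
centered sum $\sum_H\omega$ is $O(\eta\ell^{d-\gamma/2})$ in every $L^j$.

Now $\sum_D\phi(x/\ell)$ is the sum over halos of $|h|\phi(x/\ell)$, plus a sum
of the above type with $\eta=O(1/\ell)$. So $\hat\Xi$ is bounded in every $L^j$,
and
\[
 \hat\Xi=b^{-1}\ell^{\gamma/2-d}\int\phi(x/\ell)\,
 \bigl(\Psi(X(x))-\lambda\bigr)\,dx+o(1)\qquad\mbox{in }L^2 .
\]
The Hermite expansion of $\Psi(X)-\lambda-bX$ starts at degree two or higher,
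so the covariance of this field is $O(C^2)$. As
$\int_V\int_VC(x-y)^2dx\,dy=o(\ell^{2d-\gamma})$, we get
$\hat\Xi-\Xi(\phi)\to0$ in $L^2$. Interpolation gives the same in every $L^j$.

The variable $Y$ is a Hermite polynomial in $\Xi(\phi)$, with coefficients
bounded in $\ell$. Let $\hat Y$ be the same polynomial in $\hat\Xi$, minus its
mean. Then $\|\hat Y-Y\|\to0$. Furthermore
\[
 |\Delta_{x,h}\hat Y|\lesssim
 \ell^{\gamma/2-d}\,|h|^k\,(1+|\hat\Xi|)^{k-1}\,1_V(x).
\]
Insert this into Eq.~(\ref{eq:mecke}), and use the Cauchy--Schwarz inequality
with (A2) and (A3). The result is $O(\ell^{\gamma/2-d}|V|)=O(\ell^{\gamma/2})$.
\eop

The score of a block has typical size up to $\ell^{d/2}$, which is much larger
than this response. The consequence is that the normalized score does not see
the long modes.

\begin{lemma}
For each $k$, the kernel $a_k$ of $\ell^{-d/2}S_\ell$ satisfies
$\|a_k\|_*\to0$.
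\end{lemma}

\pf The kernels are bounded in $\HH_\ell^{\otimes k}$, and have supports in a
fixed compact set. By Eq.~(\ref{eq:sob}) and Rellich's theorem, every sequence
of them has a subsequence converging in $\|\cdot\|_*$. The limit $a$ is
symmetric and supported in $Q^k$, and the Fourier transforms converge
pointwise. We must show that $a=0$.

The functions $\hat a_k\prod_i\sqrt{P_\ell(q_i)}$ are bounded in $L^2$ and
converge almost everywhere. So they converge weakly to
$\hat a\prod_i\sqrt{P_\infty(q_i)}$, and $a\in\HH_\infty^{\otimes k}$. For
$\phi$ as in Lemma 4, $\hat\phi\sqrt{P_\ell}\to\hat\phi\sqrt{P_\infty}$ in $L^2$
by dominated convergence. Therefore
\[
 k!\,\langle a,\phi^{\otimes k}\rangle_\infty
 =\lim\ell^{-d/2}\Cov(S_\ell,Y)
 =\lim\ell^{-d/2}\,\dE\hat Y=0 ,
\]
because $\gamma<d$. By polarization and linearity, $a$ is orthogonal in
$\HH_\infty^{\otimes k}$ to all test functions supported in the interior of
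$Q^k$. But $a$ is a limit of such functions: contract it towards the center of
$Q^k$, and then mollify. Both operations are strongly continuous in
$\HH_\infty^{\otimes k}$, since $P_\infty$ is homogeneous. Thus $a=0$.
\eop

Small covariances between blocks are not yet enough, since they have to be
summed over arbitrarily many blocks. For this we remove finitely many multipole
moments exactly. Fix $K\ge1$ with $(K+1)\gamma\ge d+1$. For centered
$T\in L^2(\F_{\ell Q})$, let $M(T)$ be the finite vector of the pairings
$a_k(e)$. Here $1\le k\le K$, and $e$ runs over a basis of the symmetric
polynomial functions on $(\RR^d)^k$ of degree at most $d$. Uniformly in $\ell$,
\begin{equation}
 |M(T)|\lesssim\sum_{k\le K}\|a_k\|_*\lesssim\|T\| .
 \label{eq:M}
\end{equation}

\begin{lemma}
Let $B$ be a bounded set at distance $s\ge\delta>0$ from $Q$. Let
$T\in L^2(\F_{\ell Q})$ be centered, with kernels $a_k$ and $M(T)=0$, and let
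$T'\in L^2(\F_{\ell B})$. For all large $\ell$ and every $K'>K$,
\[
 |\Cov(T,T')|\le A\,s^{-d-1}\,\|T'\|
 \Bigl(A_{K'}\sum_{k\le K'}\|a_k\|_*+\varrho_0^{K'}\|T\|\Bigr).
\]
The constants $A$, $A_{K'}$, $\varrho_0<1$, and the threshold for $\ell$ depend
only on the model, on $\delta$, and on a bound for the diameter of $B$.
\end{lemma}

\pf For large $\ell$ the two statistics are independent given $X$, so that
\[
 \Cov(T,T')=\sum_kk!\,\langle a_k,a_k'\rangle_\ell .
\]
The kernels are supported, in each variable, in the $\delta/8$-neighborhoods
$V,V'$ of $Q,B$. Choose smooth cutoffs equal to one near $V$ and $V'$, and
supported in the $\delta/4$-neighborhoods of $Q$ and $B$. For $x,y$ in these
larger neighborhoods, (L2) gives
$|\nabla^jC_\ell(x-y)|\lesssim s^{-\gamma-j}$. The supports being disjoint,
\[
 \langle a_k,a'_k\rangle_\ell=a_k(F_k),\qquad
 F_k(x_1,\ldots,x_k)=a'_k\Bigl(\prod_iC_\ell(x_i-\cdot)\Bigr).
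\]
By Eq.~(\ref{eq:sob}), $|\nabla^jF_k|\lesssim s^{-k\gamma-j}\|a'_k\|_\ell$ when
all $x_i$ are within $\delta/4$ of $Q$. Hence
\begin{equation}
 |\langle a_k,a'_k\rangle_\ell|\lesssim s^{-k\gamma}\,\|a_k\|_*\,\|a'_k\|_\ell .
 \label{eq:cross}
\end{equation}
For $K<k\le K'$ this is the required bound. For $k\le K$ we may subtract from
$F_k$ its Taylor polynomial of degree $d$ at the origin, because $M(T)=0$. Every
derivative of the remainder is $O(s^{-d-1}\|a'_k\|_\ell)$. So in
Eq.~(\ref{eq:cross}) the factor $s^{-k\gamma}$ can be replaced by $s^{-d-1}$.

It remains to treat $k>K'$. Let $\phi,\phi'$ be unit vectors of $\HH_\ell$
supported in $V,V'$, with inner product $\varrho\ge0$. The case $k=1$ of
Eq.~(\ref{eq:cross}), which does not use $M(T)=0$, gives
$\varrho\lesssim s^{-\gamma}$. Also, $\phi$ is obtained by multiplying
$\phi-\phi'$ with the first cutoff, and this is a bounded operation on
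$H^{-\zeta}$. Therefore
\[
 \varrho\lesssim\|\phi\|_{H^{-\zeta}}\lesssim\|\phi-\phi'\|_{H^{-\zeta}}
 \lesssim\|\phi-\phi'\|_\ell=\sqrt{2-2\varrho}\, ,
\]
which forces $\varrho\le\varrho_0<1$. Taking tensor powers,
\begin{equation}
 |\langle a_k,a'_k\rangle_\ell|\le\min(\varrho_0,As^{-\gamma})^k\,
 \|a_k\|_\ell\,\|a'_k\|_\ell .
 \label{eq:angle}
\end{equation}
For $k>K'$, bound $K+1$ of the $k$ factors by $As^{-\gamma}$ and the others by
$\varrho_0$. Summing with the Cauchy--Schwarz inequality gives the last term of
the lemma.
\eop

We can now finish the proof of the theorem. A symmetric polynomial function
which is annihilated by all the $\phi^{\otimes k}$ of Lemma 4 is zero. So there
are finitely many linear combinations $Y_j$ of the variables
$\WW_k(\phi^{\otimes k})$, with coefficients and test functions independent of
$\ell$, whose vectors $M(Y_j)$ form the standard basis. Let $\hat Y_j$ be the
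corresponding polynomials of Lemma 4. Their norms are bounded, and
$M(\hat Y_j)-M(Y_j)\to0$ by Eq.~(\ref{eq:M}). For large $\ell$, every centered
polynomial $T$ in $\ell Q$ can therefore be corrected to a polynomial
\begin{equation}
 \tilde T=T-\sum_jc_j\hat Y_j,\qquad M(\tilde T)=0,\qquad|c_j|\lesssim|M(T)| .
 \label{eq:corr}
\end{equation}

By Lemma 1 choose a centered polynomial $T$ with $\|T-S_\ell\|\le1$, and put
$T_\ell=\tilde T$. Lemma 5 and Eq.~(\ref{eq:M}) give $M(T)=o(\ell^{d/2})$, hence
$\|T_\ell-S_\ell\|=o(\ell^{d/2})$. It follows that each kernel of
$\ell^{-d/2}T_\ell$ tends to zero in $\|\cdot\|_*$. In Lemma 6 let first
$\ell\to\infty$ and then $K'\to\infty$. We obtain
\[
 |\Cov(T_\ell,T')|\le o(\ell^{d/2})\,s^{-d-1}\,\|T'\| ,
\]
uniformly over sets $B$ of bounded diameter at distance $s\ge\delta$ from $Q$.
This implies (B1). It also implies (B2), since $s^{-d-1}$ is summable over a
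lattice. Completeness follows from Lemma 2.

For the last assertion, note that smooth compactly supported functions are
Cameron--Martin shifts of $X$, by (L1). Hence $b(T)$ is a multiple of $a_1(1)$,
and $b(T_\ell)=0$. If $\dE T=c\,b(T)$ for all polynomials, then $\dE T_\ell=0$,
so $I_{\ell Q}=o(\ell^d)$ and $I=0$.

Otherwise, by subtracting a multiple of a count, we find a fixed centered
polynomial $f$ with $b(f)=0$ and $\dE f\ne0$. Let $F$ be the sum of those integer
translates of $f$ which lie in $\ell Q$. Then $\dE F\sim\ell^d\dE f$. If
$a_k^f$ are the kernels of $f$ with respect to the unscaled field $X$, the
translate by $z$ contributes
\[
 \ell^{-k\gamma/2}\,a_k^f\bigl(e((\cdot+z)/\ell)\bigr)
\]
to the entry of $M(F)$ belonging to $e$. This is $O(\ell^{-\gamma})$ for
$k\ge2$. For $k=1$ it is $O(\ell^{-\gamma/2-1})$, because $a_1^f(1)=0$. Thus
$M(F)=o(\ell^{d-\gamma/2})$. By Lemma 4, the correction in Eq.~(\ref{eq:corr})
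changes the response by $o(\ell^d)$. Fix $\ell$ so large that $\dE\tilde F\ne0$
and Lemma 6 applies with $\delta=1$. The sum of $\tilde F\circ\tau_z$ over
$z\in2\ell\,\mathbb Z^d\cap W^-$ then has a response of order $|W|$ and a
variance $O(|W|)$. By the Cauchy--Schwarz inequality, $I>0$.
\eop

Finally we examine the tail condition (A2). Let $X=0$. Let halos of $m\ge1$
points, independent and uniform in a ball of radius one, have the density
\begin{equation}
 \nu(m)=\kappa\,\nu_0(m),\qquad
 \nu_0(m)=\sqrt\theta\;m^{\alpha/2-2}\,e^{-\theta m^\alpha},
 \label{eq:ps}
\end{equation}
with $\alpha,\kappa,\theta>0$. In three dimensions this is the Press--Schechter
form \cite{ps74} for spectral index $n$, if $m$ is proportional to mass and
$\alpha=(n+3)/3$. The parameter $\theta$ is then inversely proportional to the
amplitude of the spectrum. Let $J_W^*$ be the supremum in Eq.~(\ref{eq:var})
over {\em all} polynomials in $W$. It bounds the information in every list of
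estimators, whatever their orders and ranges.

\begin{theorem}
Consider the model of Eq.~(\ref{eq:ps}), with $\alpha$ and $\kappa$ known.
\begin{itemize}
\item[(a)] If $\alpha\ge1/2$, the estimators are complete for $\theta$.
\item[(b)] If $\alpha<1/2$, then for each $\theta$ and all sufficiently small
 $\kappa$, $\limsup_{L\to\infty}J_W^*/I_W<1$.
\item[(c)] If $\alpha<1/2$, then for all $\theta$ and $\kappa$ there is a
 one-parameter perturbation of $\nu$, satisfying (A1) and (A3), for which
 $J^*_W=0$ for every $W$, while $\liminf_{L\to\infty}I_W/|W|>0$.
\end{itemize}
\end{theorem}

\pf Part (a) is a case of Theorem 1, since (A2) holds with any $t_0<\theta$.
For the other parts we use the following lemma.

\begin{lemma}
Let $0<\beta<1$ and $G(z)=z\exp(-(1-z)^{-\beta})=\sum_{m\ge1}\eta_mz^m$. Then
$|\eta_m|\lesssim\exp(-c\,m^{\beta/(1+\beta)})$ for some $c>0$, and
$\sum_m\eta_mm^k=0$ for all integers $k\ge0$. For $0<\alpha<1$, however,
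$\sum_m\eta_mm^\alpha<0$.
\end{lemma}

\pf Choose $\epsilon>0$ with $\beta(\pi/2+\arcsin\epsilon)<\pi/2$. Let
$|z|\le1$, $z\ne1$. On the disc of radius $\epsilon|1-z|$ about $z$ we have
$|G|\lesssim\exp(-c|1-z|^{-\beta})$. By Cauchy's estimate, all derivatives of
$G$ tend to zero as $z\to1$, and $|G^{(k)}(z)|\le(Ak)^{k(1+1/\beta)}$ for
$k\ge1$. Thus $m(m-1)\cdots(m-k+1)|\eta_m|\le(Ak)^{k(1+1/\beta)}$. Taking for $k$
the integer part of a small multiple of $m^{\beta/(1+\beta)}$ gives the decay.
The moments vanish because $G^{(k)}(1)=0$. Lastly,
$m^\alpha=c_\alpha\int_0^\infty(1-e^{-tm})\,t^{-1-\alpha}dt$ with $c_\alpha>0$,
so
\[
 \sum_m\eta_mm^\alpha=-c_\alpha\int_0^\infty G(e^{-t})\,t^{-1-\alpha}\,dt<0 .
\]
\eop

As $\alpha<1/2$, we can choose $\beta$ with $\beta/(1+\beta)>\alpha$. Then
$\eta/\nu_0$ is bounded. For $\sigma\in L^2(\nu_0)$ let $Z(\sigma)$ be the
centered sum of $\sigma(|h|)$ over the halos centered in $W^+$. Its variance is
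$\kappa|W^+|\,\|\sigma\|^2$, with the norm of $L^2(\nu_0)$. For a polynomial $T$
in $W$, the Mecke formula gives
\begin{equation}
 \Cov(T,Z(\sigma))=\sum_m\nu(m)\,\sigma(m)\,p_T(m),
 \label{eq:pT}
\end{equation}
where $p_T(m)$ is the mean change of $T$ on adding a halo of $m$ points,
integrated over the center. The points of a halo are independent, so $p_T$ is a
polynomial in $m$. Two blocks at distance two are independent, and adding their
scores gives
\begin{equation}
 \liminf_{L\to\infty}I_W/|W|\ge I_{\ell Q}/(\ell+2)^d
 \qquad\mbox{for every }\ell .
 \label{eq:blocks}
\end{equation}

For (c) take the family $\nu+t\eta$ at $t=0$. Its halo score is $Z(\eta/\nu)$.
By Eq.~(\ref{eq:pT}) and Lemma 7, no polynomial responds, so $J^*_W=0$. Let
$\pi(x)$ be the probability that a given point of a halo centered at $x$ falls
in $Q$. The logarithm of the probability that $Q$ is empty is
$-\int\sum_m\nu(m)\,[1-(1-\pi(x))^m]\,dx$. Its derivative in $t$ is
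$\int G(1-\pi(x))\,dx>0$. So $I_Q>0$, and Eq.~(\ref{eq:blocks}) proves (c).

For (b) the halo score is $Z(\sigma)$, with $\sigma(m)=1/(2\theta)-m^\alpha$.
Let $\Pi$ be the projection on the closure of the polynomials in $L^2(\nu_0)$.
By Eq.~(\ref{eq:pT}), $\dE T=\Cov(T,Z(\Pi\sigma))$, and therefore
\[
 J^*_W\le\kappa\,|W^+|\,\|\Pi\sigma\|^2 .
\]
The function $\eta/\nu_0$ is orthogonal to the polynomials but not to $\sigma$.
Hence $\|\Pi\sigma\|<\|\sigma\|$. For a lower bound on $I_W$, let $n_\ell$ be the
count in $\ell Q$. Let $\sigma_j$ equal $\sigma$ on $\{1,\ldots,j\}$ and zero
elsewhere, and put $T=\sigma_j(n_\ell)$. To first order in $\kappa$ at most one
halo meets the cube. It lies wholly inside unless its center is within distance
one of the boundary. So both $\dE T$ and $\E T^2$ are of the form
\[
 \kappa\bigl(\ell^d\|\sigma_j\|^2+O_j(\ell^{d-1})\bigr)+O_{j,\ell}(\kappa^2).
\]
Use $I_{\ell Q}\ge2\,\dE T-\E T^2$ in Eq.~(\ref{eq:blocks}), and let
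$\kappa\to0$, $\ell\to\infty$, $j\to\infty$ in this order. This gives
\[
 \liminf_{\kappa\to0}\ \liminf_{L\to\infty}\frac{I_W}{\kappa|W|}\ge\|\sigma\|^2 .
\]
Since $|W^+|/|W|\to1$, part (b) follows.
\eop

\section{Discussions}

Completeness has a direct meaning for variances. Suppose that $I$ is
nonsingular, and let $\xi(\theta)$ be any smooth quantity, for instance a binned
correlation function of any order. Consider
\[
 \hat\xi=\xi(\theta_0)+\nabla\xi^{\sf T}J_W^{-1}(\dE\tw)^{\sf T}\Sigma^{-1}
 (\tw-\E\tw).
\]
This statistic has mean $\xi(\theta_0)$ and response $\nabla\xi$, so it is
locally unbiased. Its variance is $\nabla\xi^{\sf T}J_W^{-1}\nabla\xi$. No locally
unbiased function of the catalog has a variance below
$\nabla\xi^{\sf T}I_W^{-1}\nabla\xi$. Under the conditions of Theorem 1 or 2, a
fixed list brings the ratio of the two below $1+\varepsilon$ in all large
surveys $LW_0$. In this sense the conjecture of \cite{ss99} holds for the class
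of estimators. We do not claim that a single $\tw_N$ is optimal on its own. By
Theorem 3, the statement for the class can fail even for a process of finite
range with all moments finite.

The functions $\Phi_W$ are tapered at the edge of the survey. In practice one
would rather use the translation invariant function
$\bar\Phi=\int_{\RR^d}\Phi(\cdot-t)\,dt$ on all of $W^N$. This changes the
statistic $F$ of Lemma 2 by a sum of local polynomials of bounded variance, one
for each unit cube in a boundary layer of fixed width. There are $o(L^d)$ such
cubes. In the setting of Theorem 1, divide them into finitely many well
separated classes. Lemma 3 and the splitting argument then show that the change
has variance $o(L^d)$. Thus Theorem 1 also holds with $\bar\Phi$.

In the setting of Theorem 2, Eq.~(\ref{eq:angle}) bounds the correlation of two
of these terms at distance $r$ by $O(r^{-\gamma})$. For convex $W_0$, the
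variance of the change is then
\[
 O\bigl(L^{d-1}\log L+L^{2d-2-\gamma}\bigr).
\]
So for convex surveys Theorem 2 holds with $\bar\Phi$ if $\gamma>d-2$, which
includes $d=3$, $\gamma=1.8$. For slower decay the boundary layer alone can
couple to the long modes with a variance as large as the volume, and our proof
needs the taper.

Theorem 1 applies to a smoothed spectrum of the cold dark matter type. Since $X$
may be a vector, the halo density may also depend on derivatives of the field,
and on its tidal tensor if the spectrum vanishes at the origin. The proof uses
the halo model only through Lemmas 1 and 3 and the bound $I_W=O(|W|)$. It
therefore applies to any differentiable stationary family with these three
properties.

The order $N$ needed for a given $\varepsilon$ is not estimated here, and it may
be large. Thus there is no conflict with the gains over low orders found in
\cite{n24,nst26}. The theorems show that, for the models treated, an advantage
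of the likelihood which is proportional to the volume can always be removed, up
to $\varepsilon$, at some finite order. The list and the weights depend on
$\theta_0$. Nothing is asserted about information which grows more slowly than
the volume. The index $\gamma=d$, long range correlations with $b=0$, and halos
of unbounded radius are not covered. The lognormal intensity is excluded by
(A1), in keeping with \cite{c11,cn12,cs15}.

\section{Summary}

We have compared the $N$-point estimators $\tw_N$ with the exact likelihood of a
large catalog, for halo models satisfying (A1)--(A3). At a given parameter
value, finitely many estimators of fixed order and range recover the Fisher
information per unit volume up to any prescribed error, at any strength of
clustering. This holds for bounded, uniformly continuous spectra. It also holds
for regular power law correlations of any index $0<\gamma<d$ when the linear
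bias is not zero. In the latter case the information is proportional to the
volume exactly for those parameters which do not imitate a uniform background.
The tail $e^{-t\sqrt m}$ allowed for the halo multiplicities has the best
possible exponent. For Poisson halos with Press--Schechter multiplicities, the
estimators are complete for the amplitude when the spectral index is at least
$-3/2$. Below this index they are incomplete for dilute halos, even if all
orders are used.

\end{document}
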